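\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Finitely Many Strict Controls for G-SDEs]{On the Number of Strict Controls Needed to Approximate a Relaxed Control under G-Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}


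\begin{abstract}
For G-SDEs with bounded Lipschitz coefficients, uncontrolled diffusion and genuine volatility uncertainty, we determine how well $m$ strict controls can replace one relaxed control, all controls being limits of step controls on a compact action set. At a given time, the worst-case error of the closest strict trajectory is exponentially small in $m$ for a scalar state, and of order $1/m$ in every higher dimension. For $\alpha$-H\"older costs, the worst-case loss of the best lottery over $m$ strict controls is of order $1/m$ in the first case and $m^{-\alpha}$ in the second.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A relaxed control mixes actions at every instant, while an actual controller applies one action at a time. In classical stochastic control with uncontrolled diffusion nothing is lost by this. By the chattering lemma, a rapidly switching strict control reproduces any relaxed trajectory with arbitrary precision (see e.g.\ \cite{BMD}). This paper measures how much of that principle survives when the volatility is uncertain.

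We work with the $G$-expectation $\hE$ of Peng \cite{Peng}, which is a supremum of linear expectations over a family $\cP$ of volatility scenarios \cite{DHP}. Relaxed controls were brought into this setting by Redjil and Choutri \cite{RC}, for the equation
\begin{equation}\label{intro-sde}
dx^u=\sigma(t,x^u)\,dB_t+b(t,x^u,u)\,dt+\gamma(t,x^u,u)\,d\langle B\rangle_t
\end{equation}
and the cost
\[
J(u)=\sup_{\PP\in\cP}J^{\PP}(u),\qquad
J^{\PP}(u)=\E^{\PP}\Big[\int_0^1f(t,x^u(t),u(t))\,dt+h(x^u(1))\Big].
\]
They observe that chattering trajectories converge under each $\PP\in\cP$, and state in their Proposition 4.4 that the convergence also holds under $\hE$. When $\gamma$ depends on the control this last step can fail, because the volatility may oscillate in phase with the control. The same resonance was used by Song \cite[Theorem 3.3]{Song} to distinguish integrals in $d\langle B\rangle$ from integrals in $dt$.

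A scenario tuned against one strict control may be harmless for another. We therefore prepare $m$ strict controls $u^1,\dots,u^m$, expose them to the same scenario, and ask how far they can be driven from a given relaxed trajectory $x^\mu$. Write
\[
e^*_1(t)\ge e^*_2(t)\ge\dots\ge e^*_m(t)
\]
for the distances $|x^{u^i}(t)-x^\mu(t)|$ in decreasing order. We also ask how close
\[
V_m=\inf_{u^1,\dots,u^m,\ \pi}\ \sup_{\PP\in\cP}\ \sum_{i=1}^m\pi_iJ^{\PP}(u^i)
\]
comes to the relaxed value $V$. Here $\pi$ is a probability vector, so that $V_m$ is the value for a controller who draws one of $m$ strict controls at time zero, independently of the scenario.

Throughout, the action set is compact and the coefficients are bounded, continuous and Lipschitz in the state, as in \cite{RC}. Controls are limits of step controls. This class contains the chattering controls and the controls in $M^1_G$, but it is smaller than the class of all adapted controls (see Remark \ref{rem-class}). The lower bounds require that the volatility is not known exactly.

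The answers depend on the dimension $n$ of the state. Our first main result, Theorem \ref{thm-traj}, gives for $n=1$ strict controls such that
\[
\sup_t\hE\Big[\sum_{j=1}^m\lambda^je^*_j(t)\Big]\le C,
\]
with $\lambda>1$ and $C$ independent of $m$. Thus $O(\log(1/\ep))$ strict controls are enough for the closest one, at any given time, to have expected error at most $\ep$ in every scenario. For the simplest scalar equation we solve the problem exactly, and the optimal value of $\hE[e_j^*(1)]$ is
\[
\frac1{2^j-1}.
\]
For $n\ge2$ the exponential decay is lost. There are one planar equation and one relaxed control for which all $m$ strict trajectories can be driven to distance $1/(64m)$ at once, and this order is optimal.

Our second main result, Theorem \ref{thm-value}, concerns costs with a concave modulus of continuity $\omega$ in the state. The largest possible gap $V_m-V$ is of order
\[
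\frac1m\sum_{j=1}^m\omega(2^{-j})\quad\text{if }n=1,
\qquad\qquad
\omega\Big(\frac1m\Big)\quad\text{if }n\ge2.
\]
The first formula is proved when $f$ does not depend on the action, and for general $f$ when $\omega$ is a H\"older modulus. The second needs neither restriction. In particular, for scalar problems with $f$ independent of the action, the rate $1/m$ holds exactly under Dini's condition $\int_0^1\omega(s)s^{-1}ds<\infty$.

Randomization is known to restore the value of differential games without the Isaacs condition; see Buckdahn, Li and Quincampoix \cite{BLQ} and S\^irbu \cite{Sirbu}. There the players keep randomizing during the game, and the number of pure strategies involved is not bounded. In matrix games with $N$ columns, sampling $m$ rows gives an error $O(\sqrt{\log N/m})$ \cite{Alt,LY}. The order $1/m$ for Lipschitz costs is the one suggested by the Shapley--Folkman lemma, as in the duality gap estimates of Aubin and Ekeland \cite{AE}, and our upper bound for $n\ge2$ combines that lemma with the extremal shift of Krasovskii and Subbotin \cite{KS}. Our scalar example resembles the balancing games of Spencer \cite{Spe}, with the aims of the two players exchanged. To our knowledge the exponential law, its failure in the plane and the resulting rates for non-Lipschitz costs are new. The main device is a penalty that gives the largest weight to the \emph{smallest} error.

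Section 2 fixes the framework and recalls two tools. Section 3 describes the admissible controls and proves the partition lemma that replaces chattering in dimension one. Section 4 contains the main theorems and their proofs.

\section{Preliminaries}

The time horizon is $1$.

\subsection{G-expectation and volatility scenarios}
Let $\Omega$ be the space of continuous paths $[0,1]\to\R^d$ starting at $0$, with canonical process $B$ and raw filtration $\mathbb F=(\F_t)$. Let $\Sigma$ be a nonempty compact convex set of nonnegative symmetric $d\times d$ matrices, and $G(A)=\frac12\max_{a\in\Sigma}\operatorname{tr}(aA)$. Denote by $\cP$ the set of laws under which $B$ is a martingale whose quadratic variation has a density with values in $\Sigma$, and put
\[
\hE[X]=\sup_{\PP\in\cP}\E^{\PP}[X]
\]
for Borel $X$ that are bounded or nonnegative. On $\mathbb L^1_G$ this is the $G$-expectation (\cite{DHP}, \cite[Remark 3.6]{DNS}). The quadratic variation can be computed path by path, so we may fix one progressively measurable $\Sigma$-valued process $(a_t)$ with $d\langle B\rangle_t=a_t\,dt$ under every $\PP\in\cP$.

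We call $G$ \emph{nonlinear} if $\Sigma$ has more than one point. In that case we fix an affine function $\ell$ with $\ell(\Sigma)=[0,1]$, and set
\[
\xi_t=\ell(a_t).
\]
Note that $\xi_t\,dt$ is a linear combination, with constant coefficients, of $dt$ and the entries of $d\langle B\rangle_t$. Our examples are written in terms of $\xi$ and are therefore of the form \eqref{intro-sde}.

\begin{lemma}\label{lem-scenario}
Let $G$ be nonlinear and $0=t_0<\dots<t_N=1$. Let $\vartheta:[0,1)\times\Omega\to[0,1]$ be $\mathcal B([t_k,t_{k+1}))\otimes\F_{t_k}$-measurable on each $[t_k,t_{k+1})\times\Omega$. Then there is $\PP\in\cP$ such that $\xi=\vartheta$, $dt\otimes\PP$-a.e. If two such processes coincide before time $s$, the corresponding laws can be chosen to coincide on $\F_s$.
\end{lemma}

\begin{proof}
Take $a^0,a^1\in\Sigma$ with $\ell(a^0)=0$, $\ell(a^1)=1$, and a $d$-dimensional Brownian motion $W$. The equation
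\[
dM_t=\big((1-\vartheta_t(M))a^0+\vartheta_t(M)a^1\big)^{1/2}dW_t,\qquad M_0=0,
\]
defines $M$ explicitly, one interval after another. Let $\PP$ be the law of $M$.
\end{proof}

\subsection{The Shapley--Folkman lemma}
We use this lemma \cite{Starr} in the following form. A matrix is stochastic if its rows are probability vectors, and a row is \emph{pure} if one of its entries equals $1$.

\begin{lemma}\label{lem-SF}
Let $z_{jl}\in\R^N$ for $j\le M$, $l\le r$, and let $(q_{jl})$ be a stochastic matrix. There is a stochastic matrix $(q'_{jl})$ with $\sum q'_{jl}z_{jl}=\sum q_{jl}z_{jl}$ in which all but at most $N$ rows are pure.
\end{lemma}

\begin{proof}
The stochastic matrices with the given sum form a nonempty polytope, defined by nonnegativity and $M+N$ equations. A vertex has at most $M+N$ nonzero entries, and at least one in each row.
\end{proof}

\subsection{Thin additive bases}
The next construction is due to Raikov \cite{Rai} and St\"ohr \cite{Sto}. For an integer $\kappa\ge1$, let $A_\kappa=\{c_1<c_2<\cdots\}$ be the set of positive integers whose nonzero binary digits occupy positions that are all congruent modulo $\kappa$.

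\begin{lemma}\label{lem-basis}
Every nonnegative integer is a sum of at most $\kappa$ distinct elements of $A_\kappa$. Moreover $c_i=2^{i-1}$ for $i\le\kappa$, and $c_i\ge(i/(2\kappa))^\kappa$ for all $i$.
\end{lemma}

\begin{proof}
For the first claim, group the binary digits according to their position modulo $\kappa$. The elements of $A_\kappa$ below $2^\kappa$ are the powers of two. In general exactly $\kappa(2^q-1)$ elements are smaller than $2^{\kappa q}$. If $q$ is the largest integer with $\kappa(2^q-1)<i$, then $c_i\ge2^{\kappa q}$ and $i<2\kappa\,2^q$.
\end{proof}

\section{The space of admissible controls}

Let $U$ be a compact metric space, and equip the set $\mathcal M(U)$ of probability measures on $U$ with the Wasserstein distance $W_1$.

\begin{definition}[{\bf Admissible control}]
A relaxed control is a progressively measurable process $\mu$ with values in $\mathcal M(U)$. It is \emph{strict} if $\mu_t=\delta_{u(t)}$, and we then identify it with $u$. It is a \emph{step control} if it is constant in time on each interval $[t_k,t_{k+1})$ of a finite deterministic partition. We denote by $\cR$ the closure of the relaxed step controls, and by $\U$ the set of strict controls in the closure of the strict step controls, for the pseudometric
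\[
D(\mu,\mu')=\hE\Big[\int_0^1W_1(\mu_t,\mu'_t)\,dt\Big].
\]
\end{definition}

\begin{remark}\label{rem-class}
If $U\subset\R^k$, every $U$-valued process in $M^1_G(0,1)$ belongs to $\U$: project its elementary approximations onto $U$ by a Borel nearest point map. So does every adapted, right-continuous, piecewise constant control with a bounded number of switches, as one sees by sampling it on a fine grid. The controls produced by the chattering lemma are of this type.

The definition in \cite{RC} admits all adapted processes. These include functions of the current volatility $a_t$, which react to it with no delay at all. Our lower bounds do not apply to such controls, and we make no claim about the equality of values in that larger class.
\end{remark}

Chattering divides a time interval among the actions. In dimension one we shall instead divide a set of weighted trajectories among them. The weights will be huge, and the division has to be exact up to a bounded error.

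Fix integers $r\ge2$ and $\kappa\ge1$, put $R=2r^3$, and repeat each element of $A_\kappa$ exactly $R$ times:
\begin{equation}\label{weights}
w_j=c_{\lceil j/R\rceil},\qquad j\ge1.
\end{equation}

\begin{lemma}[{\bf Partition Lemma}]\label{lem-partition}
Let $y_1\ge\dots\ge y_M\ge0$, $p_j=\min(w_j,y_j)$ and $S=\sum_jp_j$. For every probability vector $\nu=(\nu_1,\dots,\nu_r)$ there is a partition of $\{1,\dots,M\}$ into possibly empty classes $I_1,\dots,I_r$ such that
\[
\sum_{l=1}^r\Big|\sum_{j\in I_l}p_j-\nu_lS\Big|\le4r^2,
\qquad
\sum_{l=1}^r\big|\#I_l-\nu_lM\big|\le4r^2\kappa.
\]
\end{lemma}

\begin{proof}
We may assume $\nu_1\ge1/r$. The indices with $w_j\le y_j$ form an initial segment $\{1,\dots,k\}$, possibly empty. Put $\bar w=w_{k+1}$. Then $p_j\le\bar w$ for all $j$, and every $c\in A_\kappa$ with $c<\bar w$ occurs exactly $R$ times among $p_1,\dots,p_k$. For each such $c$ we \emph{reserve} $2r^2$ of these $R$ indices.

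We start from a fractional partition. Let $\delta_l$ be the $l$-th unit vector of $\R^r$. Give the row $q_j=\delta_1$ to each reserved index. Give the row $(r\nu-\delta_1)/(r-1)$, which is a probability vector, to the unreserved indices $j\le k$ with $p_j<\bar w$. Give the row $\nu$ to all remaining indices. In each of the groups of $R$ indices the rows add up to $R\nu$. Hence
\[
\sum_jq_j=M\nu,\qquad\sum_jp_jq_j=S\nu.
\]
Apply Lemma \ref{lem-SF} to the unreserved rows, with $z_{jl}=(\delta_l,p_j\delta_l)\in\R^{2r}$. Both identities are preserved, and at most $2r$ rows are not pure. Put each index with a pure row in the class indicated by that row, and the others in $I_1$. All reserved indices now lie in $I_1$, we have $\sum_l|\#I_l-\nu_lM|\le4r$, and
\[
D_l:=\nu_lS-\sum_{j\in I_l}p_j\in[0,2r\bar w],\qquad l\ge2.
\]

We fill these deficits from the reserve. Let $N_l=\min(\lfloor D_l\rfloor,2r(\bar w-1))$, so that $0\le D_l-N_l\le2r$. Write $N_l$ as a sum of $2r$ integers in $[0,\bar w-1]$, and each of them as a sum of at most $\kappa$ distinct elements of $A_\kappa$. Over all $l\ge2$, a given $c<\bar w$ is used at most $2r(r-1)$ times. We can therefore move reserved indices of total weight $N_l$ from $I_1$ to $I_l$, for all $l\ge2$ simultaneously.

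The weight of $I_l$ is now wrong by at most $2r$ for $l\ge2$, and so that of $I_1$ is wrong by at most $2r(r-1)$. This gives the first bound. At most $2r(r-1)\kappa$ indices were moved, so the second sum is at most $4r+4r(r-1)\kappa\le4r^2\kappa$.
\end{proof}

\section{G-Relaxed controls and finite families of strict controls}

The state takes values in $\R^n$, and $\gamma(t,x,v)$ is a linear map from symmetric $d\times d$ matrices to $\R^n$. Put
\[
F(t,x,v,a)=b(t,x,v)+\gamma(t,x,v)a.
\]
When a measure $\nu\in\mathcal M(U)$ is written in place of the action $v$, we mean the integral against $\nu$. The relaxed G-SDE and its cost are
\begin{gather}
dx^\mu(t)=\sigma(t,x^\mu(t))\,dB_t+F(t,x^\mu(t),\mu_t,a_t)\,dt,\qquad x^\mu(0)=x_0,\label{sde}\\
\chi^\mu=\int_0^1f(t,x^\mu(t),\mu_t)\,dt+h(x^\mu(1)).\notag
\end{gather}
We compare
\[
V=\inf_{\mu\in\cR}\hE[\chi^\mu]
\qquad\text{and}\qquad
V_m=\inf\hE\Big[\sum_{i=1}^m\pi_i\chi^{u^i}\Big],
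\]
where the last infimum is over $u^1,\dots,u^m\in\U$ and probability vectors $\pi$.

Fix $L\ge2$ and a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies $\omega(cs)\le c\,\omega(s)$ for $c\ge1$.

\medskip
{\bf Assumptions}
\begin{itemize}
\item[(H1)] The functions $b,\gamma,\sigma$ are continuous. For all $a\in\Sigma$, the functions $F(t,x,v,a)$ and $\sigma(t,x)a^{1/2}$ are bounded by $L$ and $L$-Lipschitz in $x$, in the Euclidean norms.
\item[(H2)] The functions $f,h$ are continuous and bounded by $L$, and have the modulus of continuity $\omega$ in $x$.
\end{itemize}
\medskip

Under each $\PP\in\cP$, equation \eqref{sde} has a unique continuous solution. Its Euler approximations are defined path by path and converge in mean square, uniformly in $t$ and $\PP$. A rapidly convergent subsequence therefore gives one $\mathbb F$-adapted process $x^\mu$ that solves \eqref{sde} under every $\PP$. Uniformly in $\mu$,
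\begin{equation}\label{moments}
\hE\big[\sup_t|x^\mu(t)-x_0|^2\big]\le C,\qquad
\hE\big[|x^\mu(t)-x^\mu(s)|^2\big]\le C|t-s|.
\end{equation}
Here and below, $C\ge1$ depends only on $d$ and $L$.

Given $\mu$ and $u^1,\dots,u^m$, put $e_i=x^{u^i}-x^\mu$ and $e=(e_1,\dots,e_m)$, and let $e_1^*\ge\dots\ge e_m^*$ be the numbers $|e_i|$ in decreasing order. The following two theorems are the main results of the paper.

\begin{theorem}\label{thm-traj}
Assume {\rm(H1)}, and let $\mu\in\cR$ and $m\ge1$.
\begin{itemize}
\item[(a)] If $n=1$, there are strict step controls $u^1,\dots,u^m$ such that
\[
\sup_t\hE\Big[\sum_{j=1}^m\lambda^je_j^*(t)\Big]\le C,
\]
where $\lambda>1$ depends only on $d$.
\item[(b)] For every $n$, there are strict step controls such that
\[
\sup_t\hE\Big[\sum_{j=1}^me_j^*(t)\Big]\le C.
\]
In particular $\hE[e_m^*(t)]\le C/m$.
\end{itemize}
Conversely, let $G$ be nonlinear.
\begin{itemize}
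\item[(c)] There are a scalar equation satisfying {\rm(H1)} and a $\mu\in\cR$ such that
\[
\inf_{u^1,\dots,u^m\in\U}\hE[e_j^*(1)]=\frac1{2^j-1}\qquad\text{for all }1\le j\le m.
\]
\item[(d)] For every $n\ge2$ there are an equation satisfying {\rm(H1)} and a $\mu\in\cR$ such that
\[
\inf_{u^1,\dots,u^m\in\U}\hE[e_m^*(1)]\ge\frac1{64m}\qquad\text{for all }m.
\]
\end{itemize}
\end{theorem}

For given $G$, $L$ and $\omega$, let $\Gamma_n(m)$ be the supremum of $V_m-V$ over all problems in $\R^n$ satisfying (H1) and (H2), with any compact action set. Let $\Gamma^0_n(m)$ be the supremum over those in which $f$ does not depend on the action.

\begin{theorem}\label{thm-value}
Let $G$ be nonlinear and $m\ge1$.
\begin{itemize}
\item[(a)] For every $\omega$,
\[
\frac1{3m}\sum_{j=1}^m\omega(2^{-j})\le\Gamma_1^0(m)\le\frac Cm\sum_{j=1}^m\omega(2^{-j}).
\]
\item[(b)] If $\omega(s)=\min(s,1)^\alpha$ with $0<\alpha\le1$, then
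\[
\frac1{6m}\le\Gamma_1(m)\le\frac{C_\alpha}m,
\]
where $C_\alpha$ depends only on $d$, $L$ and $\alpha$.
\item[(c)] For every $\omega$ and every $n\ge2$,
\[
\frac1{32}\,\omega\Big(\frac1m\Big)\le\Gamma^0_n(m)\le\Gamma_n(m)\le C\,\omega\Big(\frac1m\Big).
\]
\end{itemize}
The lower bounds in {\rm(a)} and {\rm(b)} hold for one problem, independent of $m$. There is also one planar problem for which $V_m-V\ge c\,\omega\big(1/(m\log^2(8m))\big)$ for all $m$, with an absolute constant $c>0$.
\end{theorem}

We first reduce to step controls. We then solve a scalar example, extend its strategy to general equations, and finally construct the planar examples.

\begin{lemma}\label{lem-stability}
Assume {\rm(H1)} and {\rm(H2)}. If $D(\mu^k,\mu)\to0$, then
\[
\hE\big[\sup_t|x^{\mu^k}(t)-x^\mu(t)|^2\big]\to0
\qquad\text{and}\qquad
\hE\big[|\chi^{\mu^k}-\chi^\mu|\big]\to0.
\]
\end{lemma}

\begin{proof}
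The function $F$ is bounded and uniformly continuous on $[0,1]\times\{|x|\le\rho\}\times\mathcal M(U)\times\Sigma$. So for each $\eta>0$ there is a constant $C_{\eta,\rho}$ such that, on this set,
\[
|F(t,x,\nu,a)-F(t,x,\nu',a)|^2\le\eta+C_{\eta,\rho}W_1(\nu,\nu').
\]
With the first bound in \eqref{moments}, this gives
\[
\hE\Big[\int_0^1|F(t,x^\mu(t),\mu^k_t,a_t)-F(t,x^\mu(t),\mu_t,a_t)|^2dt\Big]\to0.
\]
Now apply the inequalities of Doob and Gronwall under each $\PP$; their constants do not depend on $\PP$. The second claim follows from the first, (H2), and the same argument applied to $f$.
\end{proof}

Our penalties are built from the following smoothed absolute values. Let $\ep>0$. Let $K$ be a closed ball of positive radius centered at $0$ or, if $n=1$, a compact interval with $0$ in its interior. Denote by $\varrho(y)$ the radius of $K$ in the direction of $y$, and put
\[
\varphi_K(y)=\max_{p\in K}\Big(p\cdot y-\frac\ep2|p|^2\Big)=
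\begin{cases}
|y|^2/(2\ep),&|y|\le\ep\varrho(y),\\
\varrho(y)|y|-\ep\varrho(y)^2/2,&|y|>\ep\varrho(y).
\end{cases}
\]
The gradient $\nabla\varphi_K(y)$ is the projection of $y/\ep$ onto $K$, so it is bounded and $1/\ep$-Lipschitz. In terms of the continuous function $g(y)=\min(1/\ep,\varrho(y)/|y|)$, direct computation gives
\begin{gather}
\nabla\varphi_K(y)=g(y)y,\qquad 0\le D^2\varphi_K\le gI\ \text{ a.e.},\qquad g(y)|y|^2\le2\varphi_K(y),\label{huber}\\
\varphi_K(y)\ge\varrho(y)|y|-\ep\varrho(y)^2/2.\label{huber-low}
\end{gather}
Given such sets $K_1,\dots,K_m$, write $\varphi_j=\varphi_{K_j}$ and
\begin{equation}\label{Phi}
\Phi(e)=\min_\tau\sum_{j=1}^m\varphi_j(e_{\tau(j)}),\qquad e\in(\R^n)^m,
\end{equation}
where $\tau$ runs over the permutations of $\{1,\dots,m\}$.

For nonlinear $G$, consider the scalar equation
\begin{equation}\label{model}
dx^u(t)=u(t)\,\zeta_t\,dt,\qquad x^u(0)=0,\qquad U=\{-1,1\},
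\end{equation}
where $\zeta_t=2\xi_t-1\in[-1,1]$. The relaxed control $\mu=\frac12(\delta_{-1}+\delta_1)$ gives $x^\mu=0$, so that $e_i=x^{u^i}$. The next result identifies the error profiles that the volatility can enforce.

\begin{proposition}\label{prop-model}
Consider \eqref{model} with this $\mu$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there are strict step controls $u^1,\dots,u^m$ such that, $\PP$-a.s.\ for every $\PP\in\cP$,
\[
\sum_{j=1}^m2^{j-1}e_j^*(t)\le1+\eta\qquad\text{for all }t.
\]
\item[(ii)] Let $y_1,\dots,y_m\ge0$ satisfy $\sum_j2^{j-1}y_j\le1$. For all strict step controls $u^1,\dots,u^m$ there is $\PP\in\cP$ under which $|e_j(1)|\ge y_j$ for all $j$, almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Take $K_j=[-2^{j-1},2^{j-1}]$. For $j<j'$, the difference $\varphi_{j'}-\varphi_j$ is a nondecreasing function of $|y|$. By exchanging pairs, we see that the minimum in \eqref{Phi} is attained when $|e_{\tau(1)}|\ge\dots\ge|e_{\tau(m)}|$. For this $\tau$, with ties broken by index, put $p_j=\varphi_j'(e_{\tau(j)})$. Then $|p_j|=\min(2^{j-1},|e_{\tau(j)}|/\ep)$. Hence there is $k\in\{0,\dots,m\}$ such that
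\[
|p_j|=2^{j-1}\ \text{ for }j\le k,\qquad |p_j|\le2^k\ \text{ for }j>k.
\]
Choose signs $v_m,v_{m-1},\dots,v_1$, in this order, so that the product of $v_jp_j$ and $\sum_{i>j}v_ip_i$ is nonpositive. After the indices $j>k$, the sum is at most $2^k$ in absolute value. Each index $j\le k$ then reduces the bound from $2^j$ to $2^{j-1}$. Thus $|\sum_jv_jp_j|\le1$.

At each point of a uniform grid of mesh $\delta$, compute $\tau$ and $v$ from the current value of $e$, and use $u^{\tau(j)}=v_j$ until the next point. During this step $e_{\tau(j)}$ changes by $v_jZ$, where $Z=\int\zeta_t\,dt$ does not depend on $j$ and $|Z|\le\delta$. Using the same $\tau$ in \eqref{Phi}, we find that $\Phi$ increases by at most
\[
Z\sum_jv_jp_j+\frac{m\delta^2}{2\ep}\le\delta+\frac{m\delta^2}{2\ep}.
\]
Since $\Phi(0)=0$, we obtain from \eqref{huber-low} that
\[
\sum_j2^{j-1}e^*_j(t)\le\Phi(e(t))+4^m\ep\le1+\frac{m\delta}{2\ep}+4^m\ep.
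\]
Choose first $\ep$ and then $\delta$ small.

(ii) Define $\Delta_m,\dots,\Delta_1$ by $\Delta_j=y_j+\sum_{i>j}\Delta_i$. Then $\sum_{i\ge j}\Delta_i=y_j+2\sum_{i>j}\Delta_i$, and so $\sum_j\Delta_j=\sum_j2^{j-1}y_j\le1$. Lay out consecutive intervals of lengths $\Delta_1,\dots,\Delta_m$, starting at $0$. On the $j$-th interval take $\zeta_t=s_ju^j(t)$, where $s_j\in\{-1,1\}$ is the sign of $e_j$ at its left endpoint, with $s_j=1$ if $e_j$ vanishes there. After the last interval take $\zeta_t=0$. Lemma \ref{lem-scenario}, applied on a common refinement of all the partitions, provides such a scenario. At the end of the $j$-th interval $|e_j|\ge\Delta_j$. Afterwards $|e_j|$ decreases by at most $\sum_{i>j}\Delta_i$.
\end{proof}

\begin{remark}
For $m=1$, part (ii) and Lemma \ref{lem-stability} give $\hE[|x^u(1)-x^\mu(1)|]=1$ for every $u\in\U$. This applies to the deterministic controls that alternate rapidly between $-1$ and $1$, so \cite[Proposition 4.4]{RC} does not hold as stated. Its proof bounds an iterated limit from below by a diagonal one, which weak compactness of $\cP$ does not justify.
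\end{remark}

\begin{remark}
The exponential decay requires feedback. If $u^1,\dots,u^m$ are deterministic, we argue as in Bang's lemma \cite{Bang}. Choose signs $s_i$ maximizing the $L^2(0,1)$ norm of $\sum_is_iu^i$, and take $\zeta=\frac1m\sum_is_iu^i$. Reversing one sign shows that $s_i\int_0^1u^i\sum_{l\ne i}s_lu^l\,dt\ge0$. Hence $|e_i(1)|\ge1/m$ for every $i$.

It also requires that the closest trajectory may change with time. Pushing each of $m$ step controls outwards for a time $1/m$, as in the proof of (ii), gives $\sup_t|e_i(t)|\ge1/m$ for every $i$.
\end{remark}

We now pass to general equations. The next proposition is a form of the extremal shift \cite{KS} for the nonconvex penalty \eqref{Phi}. Its constants do not depend on $m$, on $\ep$ or on the sets $K_j$.

\begin{proposition}\label{prop-track}
Assume {\rm(H1)} and {\rm(H2)}, and let $\beta,\beta'\ge0$. Suppose that for all $t$, $x$, $\nu\in\mathcal M(U)$ and $e\in(\R^n)^m$ there are a minimizer $\tau$ in \eqref{Phi} and actions $v_1,\dots,v_m$ such that, with $p_j=\nabla\varphi_j(e_{\tau(j)})$,
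\begin{gather}
\max_{a\in\Sigma}\sum_{j=1}^mp_j\cdot\big(F(t,x,v_j,a)-F(t,x,\nu,a)\big)\le\beta,\label{bal-F}\\
\Big|\sum_{j=1}^m\big(f(t,x,v_j)-f(t,x,\nu)\big)\Big|\le\beta'.\label{bal-f}
\end{gather}
Then for every relaxed step control $\mu$ there are strict step controls $u^1,\dots,u^m$ such that
\begin{gather}
\sup_t\hE[\Phi(e(t))]\le(\beta+2)\exp(2L+L^2),\label{track-Phi}\\
\hE\Big[\Big|\sum_{i=1}^m(\chi^{u^i}-\chi^\mu)\Big|\Big]\le\beta'+2+2\sup_t\hE\Big[\sum_{j=1}^m\omega(e_j^*(t))\Big].\label{track-cost}
\end{gather}
\end{proposition}

\begin{proof}
\emph{The controls.} Let $U_0$ be a countable dense subset of $U$, and enumerate the pairs $(\tau,v)$ with $v\in U_0^m$. Given $(t,x,\nu,e)$, select the first pair for which $\tau$ is a minimizer and \eqref{bal-F}, \eqref{bal-f} hold with $\beta+1$, $\beta'+1$. Such a pair exists by continuity, and the selection is Borel.

Take a partition $(t_k)$ of mesh $\delta$ that refines the partition of $\mu$. At time $t_k$ apply the selection to $(t_k,x^\mu(t_k),\mu_{t_k},e(t_k))$, and put $u^{\tau(j)}=v_j$ on $[t_k,t_{k+1})$. This defines strict step controls by induction on $k$.

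For $t\in[t_k,t_{k+1})$, with the pair $(\tau,v)$ selected at $t_k$, set
\begin{align*}
H_t&=\sum_j\nabla\varphi_j(e_{\tau(j)}(t))\cdot\big(F(t,x^\mu(t),v_j,a_t)-F(t,x^\mu(t),\mu_t,a_t)\big),\\
H'_t&=\sum_j\big(f(t,x^\mu(t),v_j)-f(t,x^\mu(t),\mu_t)\big).
\end{align*}
If we replace $(t,x^\mu(t),e(t))$ by its value at $t_k$ and leave $a_t$ unchanged, then the first expression is at most $\beta+1$, and the second is at most $\beta'+1$ in absolute value. The gradients $\nabla\varphi_j$ are bounded and Lipschitz. The functions $F$ and $f$ are bounded, and uniformly continuous for bounded $x$. By \eqref{moments}, the expected error of this replacement tends to $0$ with $\delta$, uniformly in $t$, $\PP$ and the controls. We fix $\delta$ so small that
\begin{equation}\label{H-bounds}
\E^{\PP}[H_t]\le\beta+2,\qquad\E^{\PP}[|H'_t|]\le\beta'+2
\qquad\text{for all }t<1,\ \PP\in\cP.
\end{equation}

\emph{The penalty.} Fix $\PP$ and $k$. For $t\in[t_k,t_{k+1}]$ let
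\[
Y(t)=\E^{\PP}\Big[\sum_j\varphi_j(e_{\tau(j)}(t))\Big],
\]
where $\tau$ is the $\F_{t_k}$-measurable permutation selected at $t_k$. Then $\E^{\PP}[\Phi(e(t))]\le Y(t)$, with equality at $t=t_k$.

The drift of $e_i$ differs from $F(t,x^\mu,u^i,a_t)-F(t,x^\mu,\mu_t,a_t)$ by at most $L|e_i|$. The trace of $d\langle e_i\rangle_t/dt$ is at most $L^2|e_i|^2$. We apply It\^o's formula to mollifications of $\varphi_j$. Their Hessians are bounded by $1/\ep$, and by \eqref{huber} they are dominated by mollifications of the continuous function $g_j$ associated with $K_j$. The stochastic integrals have bounded quadratic variation. Passing to the limit, we get
\begin{align*}
Y(t)-Y(t_k)
&\le\int_{t_k}^t\E^{\PP}\Big[H_s+\Big(L+\frac{L^2}2\Big)\sum_jg_j(e_{\tau(j)}(s))\,|e_{\tau(j)}(s)|^2\Big]ds\\
&\le\int_{t_k}^t\big(\beta+2+(2L+L^2)Y(s)\big)\,ds,
\end{align*}
by \eqref{huber} and \eqref{H-bounds}. Let $z$ solve $z'=\beta+2+(2L+L^2)z$ with $z(0)=0$. Since $\Phi(e(0))=0$, Gronwall's inequality and induction on $k$ give $\E^{\PP}[\Phi(e(t))]\le z(t)$ for all $t$. This proves \eqref{track-Phi}.

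\emph{The cost.} By (H2),
\[
\Big|\sum_i(\chi^{u^i}-\chi^\mu)\Big|\le\int_0^1|H'_t|\,dt+\int_0^1\sum_i\omega(|e_i(t)|)\,dt+\sum_i\omega(|e_i(1)|).
\]
Together with \eqref{H-bounds}, this gives \eqref{track-cost}.
\end{proof}

\begin{corollary}\label{cor-upper}
Assume {\rm(H1)} and {\rm(H2)}, and let $\mu$ be a relaxed step control.
\begin{itemize}
\item[(i)] There are strict step controls such that $\sup_t\hE[\sum_je_j^*(t)]\le C$ and \eqref{track-cost} holds with $\beta'=C$.
\item[(ii)] Let $n=1$, $r=d^2+3$, $R=2r^3$, and let $\kappa\ge1$ be an integer, with $A_\kappa=\{c_1<c_2<\cdots\}$. There are strict step controls such that
\begin{equation}\label{ranked}
\sup_t\hE\Big[\sum_{j=1}^mc_{\lceil j/(2R)\rceil}\,e_j^*(t)\Big]\le C
\end{equation}
and \eqref{track-cost} holds with $\beta'=C\kappa$. If $f$ does not depend on the action, one can take $\beta'=0$.
\end{itemize}
\end{corollary}

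\begin{proof}
We check the hypothesis of Proposition \ref{prop-track}. Fix $(t,x,\nu,e)$. Since $F$ is affine in $a$, the pairs $(F(t,x,v,\cdot),f(t,x,v))$, $v\in U$, form a compact subset of a vector space of dimension at most $n(d^2+1)+1$. By Carath\'eodory's theorem we may assume that $\nu=\sum_{l=1}^r\nu_l\delta_{\bar v_l}$, with $r=n(d^2+1)+2$.

(i) Let all $K_j$ be the unit ball and $\ep=1/m$. Then every $\tau$ is a minimizer and $|p_j|\le1$. Apply Lemma \ref{lem-SF} to $q_{jl}=\nu_l$ and
\[
z_{jl}=\big(p_j\cdot F(t,x,\bar v_l,\cdot),\,f(t,x,\bar v_l)\big),
\]
which lie in a space of dimension at most $d^2+2$. Each pure row determines an action $v_j$, and we choose the other actions arbitrarily. Then \eqref{bal-F} and \eqref{bal-f} hold with $\beta=\beta'=2L(d^2+2)$. By \eqref{huber-low}, $\sum_je^*_j\le\Phi(e)+1/2$, and (i) follows.

(ii) With the weights \eqref{weights}, take
\[
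K_j=[-w_{m+1-j},\,w_j],\qquad\ep=1/(mw_m^2).
\]
Both endpoints of $K_j$ are nondecreasing in $j$. Hence $\varphi'_j\le\varphi'_{j'}$ for $j<j'$. By exchanging pairs, the minimum in \eqref{Phi} is attained when $e_{\tau(1)}\ge\dots\ge e_{\tau(m)}$. If $M$ of these numbers are nonnegative, then
\begin{align*}
p_j&=\min(w_j,\,e_{\tau(j)}/\ep),&&1\le j\le M,\\
-p_{m+1-j}&=\min(w_j,\,-e_{\tau(m+1-j)}/\ep),&&1\le j\le m-M.
\end{align*}
Apply the Partition Lemma to each of these two lists. Merge the two classes with label $l$ into one set $I_l\subset\{1,\dots,m\}$, and put $v_j=\bar v_l$ for $j\in I_l$. The sum in \eqref{bal-F} equals
\[
\sum_{l=1}^r\Big(\sum_{j\in I_l}p_j-\nu_l\sum_{j=1}^mp_j\Big)F(t,x,\bar v_l,a),
\]
and the sum in \eqref{bal-f} equals $\sum_l(\#I_l-\nu_lm)f(t,x,\bar v_l)$. So we can take $\beta=8r^2L$ and $\beta'=8r^2\kappa L$. The second sum vanishes if $f$ does not depend on the action.

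It remains to bound $\Phi$ from below. Let $y_1^\pm\ge\dots\ge y_m^\pm$ be the positive and the negative parts of the $e_i$, each in decreasing order. By \eqref{huber-low},
\[
\sum_jw_j(y_j^++y_j^-)\le\Phi(e)+1/2.
\]
Among the $j$ errors of largest absolute value, at least $\lceil j/2\rceil$ have the same sign. Thus $e_j^*\le y^+_{\lceil j/2\rceil}+y^-_{\lceil j/2\rceil}$, and
\[
\sum_jw_{\lceil j/2\rceil}e_j^*\le2\Phi(e)+1.
\]
Since $w_{\lceil j/2\rceil}=c_{\lceil j/(2R)\rceil}$, the bound \eqref{ranked} follows from \eqref{track-Phi}.
\end{proof}

In the scalar strategy, the trajectories with large errors are used to protect those with small errors, and they may have to use a rare action very often. A second state variable can record how long that action has been used. The following scenario exploits this.

\begin{lemma}\label{lem-quota}
Let $G$ be nonlinear, let $u^1,\dots,u^m$ be step controls with values in $\{0,1\}$, and let $s\in[0,1)$, $\bar\xi\in[0,1]$ and $Q>0$. There is $\PP\in\cP$ under which, almost surely, $\xi=\bar\xi$ a.e.\ on $[0,s)$,
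\[
\int_s^1\xi_t\,dt\le mQ,
\]
and for every $i$
\begin{equation}\label{alternative}
\int_s^1u^i(t)\,dt\ge Q\qquad\text{or}\qquad\int_s^1u^i(t)(1-\xi_t)\,dt=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\vartheta_t=\bar\xi$ for $t<s$. For $t\ge s$, put $\vartheta_t=1$ if some $i$ satisfies both $u^i(t)=1$ and $\int_s^tu^i<Q$, and $\vartheta_t=0$ otherwise. Each $i$ satisfies these two conditions on a set of times of measure at most $Q$. If $\int_s^1u^i<Q$, then $\vartheta_t=1$ whenever $t\ge s$ and $u^i(t)=1$. Apply Lemma \ref{lem-scenario}.
\end{proof}

\begin{proposition}\label{prop-plane}
Let $G$ be nonlinear and let $\theta:[0,1]\to[0,1]$ be continuous and nonincreasing. Consider the planar problem with $U=\{0,1\}$, $x(0)=0$ and
\[
dx_1=(u-\theta(t))\,dt,\qquad dx_2=(u-\theta(t))\,\xi_t\,dt,\qquad f=0,\qquad h(x)=\omega(|x|).
\]
Then $V=0$. If $\theta(s)\le1/(8m)$ and $\Theta:=\int_s^1\theta(t)\,dt>0$, then $V_m\ge\frac12\omega(\Theta/2)$.
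\end{proposition}

\begin{proof}
The cost is nonnegative, and it vanishes for the control $\mu_t(\{1\})=\theta(t)$, which lies in $\cR$. So $V=0$. By Lemma \ref{lem-stability}, it suffices to bound the cost of a lottery over step controls $u^1,\dots,u^m$. Write $x^i=x^{u^i}$.

We use two scenarios that coincide on $\F_s$ and have $\xi=1$ before $s$. In both, $x^i_1(s)=x^i_2(s)=:y_i$. Under the first one, $\PP'$, let $\xi=0$ after $s$. Then $x^i_2(1)=y_i$, so $|x^i(1)|\ge\Theta/2$ on the event $\{|y_i|\ge\Theta/2\}$.

Let the second one, $\PP''$, be given by Lemma \ref{lem-quota} with $Q=2\Theta$. Consider the event $\{|y_i|<\Theta/2\}$. In the first case of \eqref{alternative},
\[
x_1^i(1)\ge y_i+2\Theta-\Theta>\Theta/2.
\]
In the second case,
\[
x^i_2(1)-x^i_1(1)=\int_s^1\theta(t)(1-\xi_t)\,dt\ge\Theta-2m\Theta\,\theta(s)\ge\frac{3\Theta}4,
\]
so that $|x^i(1)|\ge3\Theta/(4\sqrt2)>\Theta/2$.

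Since $y_i$ has the same law in both scenarios, $\E^{\PP'}[\chi^{u^i}]+\E^{\PP''}[\chi^{u^i}]\ge\omega(\Theta/2)$ for every $i$. Multiply by $\pi_i$ and sum.
\end{proof}

\medskip
{\bf Proof of Theorem \ref{thm-traj}}. Take $f=h=0$. For fixed $m$, all the quantities in the theorem are expectations of Lipschitz functions of the trajectories. By Lemma \ref{lem-stability} we may therefore assume that $\mu$ in (a) and (b), and $u^1,\dots,u^m$ in (c) and (d), are step controls.

(a) Apply Corollary \ref{cor-upper}(ii) with $\kappa=m$. By Lemma \ref{lem-basis},
\[
c_{\lceil j/(2R)\rceil}=2^{\lceil j/(2R)\rceil-1}\ge\lambda^j/2\quad\text{for }j\le m,\qquad\text{where }\lambda=2^{1/(2R)}.
\]

(b) This is Corollary \ref{cor-upper}(i).

(c) Use equation \eqref{model}. Since $(2^j-1)e_j^*\le\sum_i2^{i-1}e_i^*$, Proposition \ref{prop-model}(i) shows that the infimum is at most $1/(2^j-1)$. For the reverse inequality apply part (ii), with $y_1=\dots=y_j=1/(2^j-1)$ and the other $y_i$ equal to $0$.

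(d) We may assume $n=2$, since further coordinates can be kept constant. Take $U=\{0,1\}$ and
\[
dx_1=u\,dt,\qquad dx_2=u\,\xi_t\,dt,\qquad x(0)=0.
\]
Let $\mu$ be the step control given by $\mu_t=\delta_0$ for $t<1/2$ and
\[
\mu_t(\{1\})=2\int_0^{1/2}(1-\xi_s)\,ds\qquad\text{for }t\ge1/2.
\]
Given $u^1,\dots,u^m$, put $Q=1/(8m)$ and apply Lemma \ref{lem-quota} with $s=1/2$ and $\bar\xi=1-Q$. In this scenario $\mu_t(\{1\})=Q$ for $t\ge1/2$. Hence
\[
x_1^\mu(1)=Q/2,\qquad x_2^\mu(1)\le mQ^2=Q/8.
\]
Suppose that $|e_i(1)|<Q/8$. Then $3Q/8<x^{u^i}_1(1)<Q$, so the second case of \eqref{alternative} holds. Thus $\xi\ge1-Q\ge7/8$ at almost every time at which $u^i=1$, and
\[
x_2^{u^i}(1)\ge\tfrac78\,x_1^{u^i}(1)>Q/4.
\]
This contradicts $|e_i(1)|<Q/8$. Therefore $e_m^*(1)\ge Q/8=1/(64m)$ almost surely in this scenario. \qed

\medskip
{\bf Proof of Theorem \ref{thm-value}}. We begin with the upper bounds. By Lemma \ref{lem-stability}, $V$ is the infimum of $\hE[\chi^\mu]$ over step controls $\mu$. For such a $\mu$, take the controls of Corollary \ref{cor-upper} and $\pi_i=1/m$. By \eqref{track-cost},
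\begin{equation}\label{gap}
V_m-\hE[\chi^\mu]\le\frac{\beta'+2}m+\frac2m\sup_t\hE\Big[\sum_{j=1}^m\omega(e_j^*(t))\Big].
\end{equation}
We estimate the last term by Jensen's inequality under each $\PP$.

For (a), use Corollary \ref{cor-upper}(ii) with $\kappa=m$ and $\beta'=0$. Then $\hE[e_j^*(t)]\le C2^{-\lceil j/(2R)\rceil}$, and
\[
\hE\Big[\sum_{j=1}^m\omega(e_j^*(t))\Big]\le C\sum_{j=1}^m\omega\big(2^{-\lceil j/(2R)\rceil}\big)\le2RC\sum_{j=1}^m\omega(2^{-j}).
\]
The term $2/m$ in \eqref{gap} is absorbed because $\omega(1/2)\ge1/2$.

For (b), use Corollary \ref{cor-upper}(ii) with $\kappa=\lceil2/\alpha\rceil$. Now $\beta'=C\kappa$ does not depend on $m$, and Lemma \ref{lem-basis} gives $\hE[e_j^*(t)]\le C(4R\kappa/j)^\kappa$. Since $\alpha\kappa\ge2$, we get $\hE[\omega(e^*_j(t))]\le C_\alpha j^{-2}$, which is summable.

For (c), use Corollary \ref{cor-upper}(i). By concavity,
\[
\frac1m\hE\Big[\sum_{j=1}^m\omega(e^*_j(t))\Big]\le\omega(C/m)\le C\,\omega(1/m).
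\]
The first term in \eqref{gap} is absorbed because $1/m\le\omega(1/m)$.

\medskip
We turn to the lower bounds. For (a), take equation \eqref{model} with $f=0$ and $h(x)=\omega(|x|)$, so that $V=0$. By Lemma \ref{lem-stability} it suffices to consider step controls, which we label so that $\pi_1\ge\dots\ge\pi_m$. Apply Proposition \ref{prop-model}(ii) with $y_j=4^{-j}$. Chebyshev's sum inequality gives
\[
\hE\Big[\sum_{j=1}^m\pi_j\chi^{u^j}\Big]\ge\sum_{j=1}^m\pi_j\,\omega(4^{-j})\ge\frac1m\sum_{j=1}^m\omega(4^{-j})\ge\frac1{3m}\sum_{j=1}^m\omega(2^{-j}).
\]
The last step uses $\omega(2^{-(2j-1)})+\omega(2^{-2j})\le3\,\omega(4^{-j})$. The lower bound in (b) follows by keeping only the first term of the last sum.

For (c), apply Proposition \ref{prop-plane} with $\theta\equiv1/(8m)$ and $s=0$, adding constant coordinates if $n>2$. This gives
\[
V_m-V\ge\frac12\,\omega\Big(\frac1{16m}\Big)\ge\frac1{32}\,\omega\Big(\frac1m\Big).
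\]

Finally, take $\theta(t)=\exp(-1/(1-t))$ with $\theta(1)=0$, which does not depend on $m$. Put $\Lambda=\log(8m)$ and $s=1-1/\Lambda$, so that $\theta(s)=1/(8m)$. The interval $[s,1-1/(\Lambda+1)]$ has length at least $1/(2\Lambda^2)$, and $\theta\ge1/(24m)$ on it. Hence $\Theta\ge1/(48m\Lambda^2)$, and Proposition \ref{prop-plane} gives the last assertion with $c=1/192$. \qed

\end{document}
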